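# Approximation Schemes for Capacitated Network Design on Small-Bond, Series-Parallel and Outerplanar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In *capacitated network design* we buy edges of an undirected multigraph so that the minimum cut between each pair of vertices meets that pair's demand. For arbitrary demands, Carr, Fleischer, Leung and Phillips obtained approximation ratios of 3 on rings, $\beta+1$ in general, and $\lfloor\beta/2\rfloor+2$ on series-parallel graphs. Here $\beta$ is the size of the largest bond of the underlying simple graph that separates a demand pair. Their linear program has an integrality gap linear in $\beta$. We ask whether the problem itself forces a loss that grows with $\beta$.

We show that it does not, on any of their graph classes. For every fixed $\beta$, and in particular on rings, the problem has a fully polynomial-time approximation scheme (FPTAS). On series-parallel graphs, where $\beta$ is unbounded, it has a polynomial-time approximation scheme (PTAS), and it has no FPTAS unless P = NP. On outerplanar graphs it has an FPTAS.

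The schemes are deterministic. They allow parallel edges, any number of demand pairs, and capacities and demands written in binary, and they meet every demand exactly. To our knowledge, no constant ratio was previously known for arbitrary demands on series-parallel or outerplanar graphs.

## 1 Introduction

Pipeline and communication backbones are often rings, or rings with a few chords and branches. The difficulty in reinforcing such a network comes less from its shape than from its numbers. Each connection offers several upgrades of different strengths and prices, and many pairs of sites need different levels of protection.

The *capacitated network design problem* models this situation. We are given an undirected multigraph $G$ with $n$ vertices and $m$ edges. Each edge has a nonnegative cost and a nonnegative integer capacity. We are also given pairs $k$ of vertices with positive integer demands $D_k$. We seek a cheapest edge set in which every cut separating a pair $k$ has capacity at least $D_k$. On two vertices this is the minimum knapsack problem, so it is NP-hard on every graph class we consider.

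A *PTAS* finds a solution of cost at most $(1+\epsilon)\mathrm{OPT}$ in polynomial time for each fixed $\epsilon\in(0,1)$. An *FPTAS* does so in time that is also polynomial in $1/\epsilon$.

DEFINITION 1.1. *A* link *is an edge of the simple graph underlying $G$. A* bond *is an inclusion-minimal nonempty cut of that graph. We write $\beta$ for the largest number of links in a bond that separates a demand pair. We call $G$* series-parallel *if its underlying simple graph has no $K_4$ minor, and* outerplanar *if that graph is outerplanar.*

Carr, Fleischer, Leung and Phillips [3] treat one demand pair on simple topologies by dynamic programming. For many pairs they turn to linear programming, and their guarantees grow with $\beta$. This paper asks whether that change in quality is necessary.

**1.1 Previous Work.** Goemans et al. [10] gave an $m$-approximation. Carr et al. [3] added knapsack cover inequalities to the cut relaxation. They obtained the ratio $\beta+1$, which is 3 on rings, and the ratio $\lfloor\beta/2\rfloor+2$ on series-parallel graphs. This relaxation has gap $\Omega(n)$ even for one pair in the series-parallel graph $K_{2,n}$ [4]. On general graphs, even one pair is $2^{\log^{1-\delta}n}$-hard to approximate, under a standard complexity assumption [5].

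Schwarz and Krumke [16] gave an FPTAS for a series-parallel graph whose only demand is between its two defining vertices. Carr et al. sketched an FPTAS for one pair in an outerplanar graph. Bansal [1] reported that this sketch is flawed, and gave an approximation algorithm, though not a scheme, for outerplanar graphs.

With unit capacities, Jain [12] achieves ratio 2 on all graphs. Some cases with demands at most 2 are solved exactly on series-parallel graphs [15]. Unit demands give the Steiner forest problem. It is polynomial on outerplanar graphs [9] and on series-parallel graphs [2], and it has approximation schemes on graphs of bounded treewidth [2, 7].

**1.2 Our results.** All entries in the following table are for arbitrary demands.

| Graphs | Ratio in [3] | This paper |
|---|---|---|
| rings | 3 | FPTAS (Theorem 2.3) |
| fixed $\beta$ | $\beta+1$ | FPTAS (Theorem 2.3) |
| outerplanar | $\lfloor\beta/2\rfloor+2$ | FPTAS (Theorem 5.1) |
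| series-parallel | $\lfloor\beta/2\rfloor+2$ | PTAS (Theorem 4.3); no FPTAS unless P = NP (Theorem 4.4) |

We also give an FPTAS on series-parallel graphs when a fixed number of vertices meets all demand pairs (Corollary 5.2). This covers one pair in any position, single-source demands and uniform demands. The exponents in our running times are large, and we have not tried to reduce them.

A dynamic program on a series-parallel graph faces two obstacles. First, each demand pair that leaves a subgraph chooses one of two exits, which gives exponentially many choices. Section 4 shows that buying an $\epsilon$ fraction more leaves only polynomially many choices to consider. The idea of restricting a dynamic program to short lists, and repairing an optimal solution to fit them, comes from Bateni, Hajiaghayi and Marx [2]. Charging the repairs to a hierarchy of logarithmic depth follows Feldmann and Lampis [7]. Their repairs use shortest-path distances, so with capacities we need a different construction.

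Second, a subgraph both supplies capacity to the rest of the graph and requires capacity from it. Both amounts range over exponentially many values, and neither may be rounded. Section 3 shows that only polynomially many breakpoints matter. Both sections are independent of the algorithm for small bonds in Section 2.

## 2 Graphs with Small Bonds

**2.1 Rounding the costs.** We use the following standard preprocessing [11] throughout the paper. If an edge may be bought up to $b$ times, replace it by $O(\log b)$ bundles of copies. Guess the largest edge cost $c^*$ in an optimal solution; the case $c^*=0$ is trivial. Discard all costlier edges but keep their links. Replace each remaining cost $c$ by $\lceil mc/(\epsilon c^*)\rceil$. This loses a factor of at most $1+\epsilon$, and the costs become integers with total $C=O(m^2/\epsilon)$.

Let $U_\ell(j)$ be the largest capacity that a budget of $j$ buys on link $\ell$. The knapsack dynamic program computes these values. From now on a *solution* is a vector $x$ of nonnegative integer budgets. It costs $\sum_\ell x_\ell$ and gives link $\ell$ capacity $U_\ell(x_\ell)$. Any capacities that can be obtained at all can be obtained at cost at most $C$.

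We write $\delta(S)$ for the set of links leaving a vertex set $S$. Two vertices are *$\tau$-connected* under $x$ if every cut separating them has capacity at least $\tau$. This is an equivalence relation, and increasing the budgets preserves it.

**2.2 Decomposing the graph.** Every bond lies in one block. The instance therefore splits into one instance per block, in which each end of a demand pair is replaced by the vertex through which it attaches to the block. Blocks without demand and blocks with one link are trivial. For the rest of this section, $G$ is 2-connected and has a demand pair $s,t$.

The next lemma is close to the comparison between bonds and $s$–$t$ bonds in [6].

LEMMA 2.1. *Every bond has at most $2\beta$ links.*

*Proof.* Let $\delta(S)$ be a bond that does not separate $s$ from $t$, with $s,t\notin S$. Contract $S$ to a vertex $v$. Since $S$ and its complement are connected, the graph remains 2-connected. Its vertices can therefore be ordered from $s$ to $t$ so that every other vertex has both an earlier and a later neighbor [14]. Every proper prefix defines a bond separating $s$ from $t$. The prefixes ending just before $v$ and at $v$ give two such bonds, and their union contains $\delta(S)$. ■

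For a set $H$ of links, let $\partial H$ be the set of vertices incident both with $H$ and with its complement. For $\sigma\subseteq\partial H$, a *$\sigma$-cut of $H$* is a set $H\cap\delta(S)$ with $S\cap\partial H=\sigma$. Put $w=16\beta^2$ and $r=w^2\beta$.

LEMMA 2.2. *We can construct a tree whose leaves are the links and whose internal nodes have degree 3, such that $|\partial H|\le w$ for each side $H$ of each tree edge. For these sets $H$, every inclusion-minimal $\sigma$-cut has at most $r$ links.*

*Proof.* Root a spanning tree of $G$, and assign each link to one of its ends. Let $H_v$ be the set of links assigned to $v$ and its descendants. For a nonroot $v$, every vertex of $\partial H_v$ is an end of a link in the fundamental cut above $v$. That cut is a bond, so $|\partial H_v|\le4\beta$.

Each $\delta(\{v\})$ is also a bond. Thus $H_v$ is a union of at most $4\beta$ parts, namely the sets of its children and single links. Merge the nonempty parts in any order. Every partial union has at most $w$ boundary vertices. Suppressing the root of the resulting merge tree gives the required tree.

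Let $X$ be a minimal $\sigma$-cut of $H$. Every component of $H-X$ incident with $X$ contains a vertex of $\partial H$, since otherwise moving it to the other side would shrink $X$. Hence $X$ joins at most $w$ components. Two disjoint connected vertex sets of $G$ extend to a partition into two connected sets, so the links between any two components lie in a bond. This gives $|X|\le\binom w2\cdot2\beta\le r$. ■

**2.3 Checking the demands locally.** Let $D(X)$ be the largest demand separated by a cut $X$, or 0 if there is none. The symmetric difference of two cuts is a cut, and

$$D(X\triangle X')\le\max\{D(X),D(X')\}.\tag{2.1}$$

THEOREM 2.3. *For every fixed $\beta$, capacitated network design has an FPTAS. Its running time is $(m/\epsilon)^{2^{O(\beta^2)}}$ times a polynomial in the input size.*

*Proof.* We solve the rounded instance exactly by labeling the tree of Lemma 2.2. For both sides $H$ of a tree edge and every $\sigma\subseteq\partial H$, the label of the edge specifies a $\sigma$-cut $X(H,\sigma)$ with at most $r$ links. It also specifies a number $\lambda(H,\sigma)$ that is a sum of at most $r$ values $U_\ell(j)$. The label of a leaf edge specifies, in addition, the budget of its link.

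Write $X(H,S)$ for $X(H,S\cap\partial H)$, and likewise for $\lambda$. For all vertex sets $S$, we impose three conditions.

1. $\lambda(\{\ell\},S)$ is at most the capacity of $\{\ell\}\cap\delta(S)$.
2. $\lambda(H_1\cup H_2,S)\le\lambda(H_1,S)+\lambda(H_2,S)$ for any two branches $H_1,H_2$ at an internal node.
3. At each internal node or tree edge, with its three or two branches $H_i$, the set $\bigcup_iX(H_i,S)$ has demand at most $\sum_i\lambda(H_i,S)$.

The set in condition 3 is a cut of $G$, because its parts agree on their common vertices. Each condition depends only on the intersection of $S$ with at most $3w$ vertices, and only on labels at one tree node. There are $(mC)^{O(r2^w)}$ labels per edge, so dynamic programming finds a cheapest valid labeling within the stated time.

A feasible solution has a valid labeling. Take each $X(H,\sigma)$ to be an inclusion-minimal $\sigma$-cut of minimum capacity, and let $\lambda(H,\sigma)$ be its capacity.

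Conversely, take a valid labeling and a set $S$. By conditions 1 and 2, $\lambda(H,S)$ is at most the capacity of $H\cap\delta(S)$. So every cut formed from $S$ in condition 3 has demand at most the capacity of $\delta(S)$.

Take the symmetric difference of these cuts over all internal nodes and all tree edges joining two internal nodes. Every term $X(H,S)$ cancels except those of the leaves. Both ends of a link $\ell$ lie in $\partial\{\ell\}$, so $X(\{\ell\},S)=\{\ell\}\cap\delta(S)$. The symmetric difference is therefore $\delta(S)$. By (2.1), this cut meets its demand. ■

## 3 Solving the Restricted Problem Efficiently

In this section and the next, $G$ is series-parallel. By adding links of capacity zero, we may assume that it is a two-terminal series-parallel graph with at most $2n$ links. Fix a binary decomposition tree.

We identify a node $H$ of the tree with its subgraph. It has $|H|$ links and two *poles* $a_H,b_H$. Its other vertices are *interior*, and no outside link touches them. The children of a parallel node have the same poles as their parent. The left and right children of a series node have poles $(a_H,v)$ and $(v,b_H)$.

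**3.1 Pole maps.**

LEMMA 3.1. *If a vertex $s$ of $H$ is $\tau$-connected to a vertex $t$ that is not interior to $H$, then $s$ is $\tau$-connected to a pole of $H$.*

*Proof.* Suppose not. Then neither $s$ nor $t$ is a pole. There are sets $S_a\not\ni a_H$ and $S_b\not\ni b_H$ that contain $s$ and have cut capacity less than $\tau$. Both contain $t$. Their intersection contains no pole, and its cut has capacity less than $2\tau$. This cut is the disjoint union of the cuts of the parts inside and outside $H$. Each of these two cuts separates $s$ from $t$, a contradiction. ■

Give each vertex a fixed incident *home link*. A vertex *belongs* to a set of links if the set contains its home link. A pair *crosses* $H$ if exactly one of its ends, the *inner end*, belongs to $H$. The other end is then not interior to $H$.

A *pole map* at $H$ sends each crossing pair to a pole of $H$. It is *valid* for $x$ if the ends of every crossing pair $k$ are $D_k$-connected to its pole. By Lemma 3.1, a feasible solution has a valid map at every node. A solution *respects* lists $\Phi_H$ of pole maps if every list contains a map valid for it.

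THEOREM 3.2. *Given lists of at most $M$ pole maps each, we can find a cheapest feasible solution that respects them, if one exists, in time polynomial in the input size, $C$ and $M$.*

The proof occupies the rest of this section.

**3.2 Plans and their types.** Let $\mathcal D$ consist of 0 and the demand values. A *label* at $H$ is a pair $q=(L,\varphi)\in\mathcal D\times\Phi_H$. We call $L$ its *level*, and regard it as a new *local demand* between the poles of $H$.

A *plan* on $H$ gives budgets to the links of $H$ and labels to all nodes of its subtree. The labels must be *consistent* in the following sense.

- At a leaf of level $L$, a pair $k$ with $D_k>L$ does not have both ends belonging to the leaf. If it crosses the leaf, it is mapped to its inner end.
- Among an internal node and its two children, a pair $k$ crosses either none or exactly two. In the latter case, its two assigned poles are connected in the graph that joins the poles of each of these three nodes whose level is at least $D_k$.

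Suppose a plan on the root meets all its local demands. By transitivity along the tree path between the home links of a pair, the plan meets the original demands and its maps are valid.

Conversely, take a feasible solution with valid maps. Give each node the largest level $L\in\mathcal D$ for which its poles are $L$-connected. Any two of the at most three poles at an internal node and its children are the poles of one of these nodes. So the labels are consistent. It therefore suffices to find a cheapest plan that meets its local demands.

For a plan on $H$, consider only the links and local demands within $H$. The plan is *sound* if every cut of $H$ that does not separate the poles meets its local demands. Its *type* is $(\lambda,\mu)$, defined over the cuts that do separate the poles. Here $\lambda$ is the least capacity of such a cut. The number $\mu$ is the largest amount by which such a cut falls short of a local demand it separates, or 0 if none falls short. At the root we want a sound plan with $\mu=0$.

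Two points $p_i=(\lambda_i,\mu_i)$ of $\mathbb R_{\ge0}^2$ *fit* if $\mu_1\le\lambda_2$ and $\mu_2\le\lambda_1$. Define

$$p_1\parallel p_2=(\lambda_1+\lambda_2,\ \max\{0,\mu_1-\lambda_2,\mu_2-\lambda_1\}),$$

$$p_1\circ p_2=(\min\{\lambda_1,\lambda_2\},\ \max\{\mu_1,\mu_2\})\qquad\text{if }p_1,p_2\text{ fit}.$$

The capacity of a cut is the sum of its capacities in the two children. Apart from the node's own level, its demand is the larger of its two demands. Hence a plan on a parallel node is sound exactly when both child plans are sound. At a series node their types must also fit, which accounts for the cuts separating the middle vertex from both poles.

A sound plan with top level $L$ has type $(p_1\star p_2)\parallel(0,L)$, where $\star$ is $\parallel$ at a parallel node and $\circ$ at a series node. A leaf of capacity $z$ has type $(z,0)\parallel(0,L)$.

We say that $(\lambda,\mu)$ *dominates* $(\lambda',\mu')$ if $\lambda\ge\lambda'$ and $\mu\le\mu'$. Equivalently, it fits $(\mu',\lambda')$. Both operations are monotone under domination. Moreover,

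$$\text{the condition “}p_1\star p_2\text{ is defined and fits }p_3\text{” is symmetric in }p_1,p_2,p_3.\tag{3.1}$$

For $\circ$ the condition says that the three points fit pairwise. For $\parallel$ it says that each $\mu_i$ is at most the sum of the other two $\lambda$'s.

Call $(\lambda,\mu)$ *regular* if $\mu\le\lambda$ or $\lambda+\mu\in\mathcal D$. Both operations preserve regularity. If $p_1\parallel p_2$ has $\mu>\lambda$, then some $p_i$ has $\mu_i>\lambda_i$ and the same coordinate sum. If $p_1\circ p_2$ has $\mu>\lambda$, then fitting forces it to equal $p_1$ or $p_2$. So all sound plans have regular types.

**3.3 The dynamic program.** We store only points of the *comb*

$$\mathcal C=\{(\lambda,\mu)\in\mathbb R_{\ge0}^2:\ \lambda=\mu\ \text{ or }\ \lambda+\mu\in\mathcal D\}.$$

For $0\le c\le C$, let $R_H(q,c)$ be the set of points of $\mathcal C$ dominated by the type of some sound plan on $H$ with top label $q$ and cost at most $c$.

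LEMMA 3.3. *Let $H$ have children $H_1,H_2$, and let $q$ have level $L$. A point $p\in\mathcal C$ lies in $R_H(q,c)$ if and only if there are labels $q_1,q_2$ consistent with $q$, costs $c_1+c_2=c$, and points $p_i\in R_{H_i}(q_i,c_i)$ such that $(p_1\star p_2)\parallel(0,L)$ dominates $p$.*

*Proof.* Sufficiency follows from monotonicity.

For necessity, we first observe that if two regular points $t=(\lambda,\mu)$ and $t'=(\lambda',\mu')$ fit, then $t$ dominates a comb point that fits $t'$. If $\mu>\lambda$, take $t$ itself. If $\mu'>\lambda'$, take $(\mu',\lambda')$. Otherwise take $(y,y)$ with $y=\min\{\lambda,\lambda'\}$.

Now let $t_1,t_2$ be the child types of a plan that witnesses $p$. Let $\bar p$ be $p$ with its coordinates exchanged, and put $t_3=\bar p\parallel(0,L)$, which is regular. By (3.1), the point $(t_1\star t_2)\parallel(0,L)$ dominates $p$ exactly when $t_1\star t_2$ fits $t_3$. By (3.1) again, this holds exactly when $t_1$ fits the regular point $t_2\star t_3$. The observation lets us replace $t_1$ by a comb point that it dominates. Then replace $t_2$ in the same way. ■

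On a line $\lambda+\mu=D$, the set $R_H(q,c)$ is empty or a single segment starting at $(0,D)$. On the diagonal it is a union of intervals $[\mu,\lambda]$. All endpoints are integers. Section 3.4 shows that the diagonal part has polynomially many maximal intervals.

Given this bound, Lemma 3.3 yields a polynomial-time algorithm. Enumerate the labels, the costs, one segment of each child table, and one line of the comb. The condition of the lemma is then a constant number of linear inequalities in three parameters. Eliminating two parameters leaves a segment, and we merge the segments so obtained.

At the root, find the least $c$ for which some table contains $(0,0)$, and trace back. The inequalities have coefficients in $\{0,\pm1\}$, so choosing vertex solutions at most doubles the denominators at each step.

**3.4 The size of the tables.** Let $Z$ be the total available capacity, and put $Y=\{0,\frac12,1,\dots,Z\}$. A sound plan of type $(\lambda,\mu)$ *covers* $y$ if $\mu\le y\le\lambda$. Let $f_{H,q}(y)$ be the least cost of a sound plan on $H$ with top label $q$ that covers $y$. Replace this value by $C+1$ if it exceeds $C$ or there is no such plan. We must show that $f_{H,q}$ changes value only polynomially often along $Y$.

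If $q$ has level $L$, the type of such a plan satisfies $\lambda+\mu\ge L$. For $2y\le L$, the condition $\mu\le y$ therefore implies $\lambda\ge y$. So $f_{H,q}$ is nonincreasing in that range and changes value at most $C+1$ times there.

It follows that $Y$ has a partition $\Pi$ into polynomially many intervals $J$ with the following properties.

1. The largest $D\in\mathcal D$ with $D\le2y$ is the same for all $y\in J$. Call it $L_J$.
2. $\max J\le2\min J$.
3. Every $f_{H,q}$ whose label has level greater than $L_J$ is constant on $J$.

Consider a child $H'$ of a series node. A pair that crosses $H'$ also crosses either its parent or its sibling, and that node shares exactly one pole with $H'$. A label of $H'$ is *neutral on $J$* if its level is $L_J$ and it sends every crossing pair with $D_k>L_J$ to this shared pole.

At each series node, designate a child with at most half of the links as *minor*. For a minor node $H'$ and $y\in J$, let $g_{H'}(y)$ be the minimum of $f_{H',q}(y)$ over the labels neutral on $J$, or $C+1$ if there are none.

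The *oscillation* of a function on a set is its maximum minus its minimum there. The next lemma shows that only the functions $g$ can create dips in $f_{H,q}$. It matters that each minor node contributes one function, however many labels it has.

LEMMA 3.4. *Let $y_1\le y_2\le y_3$ lie in one interval $J\in\Pi$, and let $\eta\ge0$. Suppose that for every minor proper descendant $H'$ of $H$, the function $g_{H'}$ has oscillation at most $\eta|H'|$ on $Y\cap[y_1,y_3]$. Then for every label $q$,*

$$\min\{f_{H,q}(y_1),f_{H,q}(y_3)\}\le f_{H,q}(y_2)+\eta|H|.\tag{3.2}$$

*Proof.* We use induction on $H$. Let $L$ be the level of $q$. By property 3 we may assume that $L\le L_J\le2y_1$. We may also assume that $f_{H,q}(y_2)\le C$. Take a plan attaining this value, with type $(\lambda,\mu)$. If it covers $y_1$ or $y_3$, we are done. So assume that

$$y_1<\mu\le\lambda<y_3.$$

Then $\mu>\max\{0,L-\lambda\}$. Hence $H$ is not a leaf, and its own local demand does not determine $\mu$. In any plan with $\lambda\ge y\ge y_1$ we have $L-\lambda\le y$, so this local demand never prevents us from covering $y$. Let the child plans have labels $q_i$ and types $(\lambda_i,\mu_i)$.

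*Parallel node.* Say $\mu=\mu_1-\lambda_2\ge\mu_2-\lambda_1$. Then $\lambda_1+\mu_1=\lambda+\mu$ lies strictly between $2y_1$ and $2y_3$. By property 1 it is not in $\mathcal D$, so regularity gives $\mu_1\le\lambda_1$. The first child plan therefore covers $(\lambda+\mu)/2\in Y\cap[y_1,y_3]$.

By induction, we can replace that plan by one with the same label that covers some $y\in\{y_1,y_3\}$, at extra cost at most $\eta|H_1|$. (If the resulting cost bound is at least $C+1$, then (3.2) is trivial.)

We claim that $\mu_2\le2y_1$. We know that $\lambda_2+\mu_2\le\lambda_1+\mu_1<2y_3$. If $\mu_2\le\lambda_2$, then $\mu_2<y_3\le2y_1$ by property 2. Otherwise $\lambda_2+\mu_2\in\mathcal D$, so it is at most $2y_1$ by property 1. The formula for $\parallel$ now shows that the new plan on $H$ covers $y$.

*Series node.* Both child plans cover $y_2$. Conversely, any two child plans that cover a common $y\in J$ have types that fit. If their labels are consistent with $q$, they combine into a sound plan covering $y$. If one child has level greater than $L_J$, its function is constant on $J$, and we apply induction to the other child.

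Otherwise, raise the levels of both children to $L_J$. Their plans remain consistent and sound, and still cover $y_2$. For a pair with $D_k>L_J$, the consistency graph has no edges, so its two assigned poles coincide. Thus both labels are neutral.

Say $H_2$ is minor. Any neutral label may replace its label. Indeed, pairs with $D_k>L_J$ keep their poles, and for all other pairs the consistency graph is connected. With $q_1$ denoting the raised label, we obtain

$$f_{H,q}(y)\le f_{H_1,q_1}(y)+g_{H_2}(y)\qquad(y\in J),$$

with equality at $y_2$. Induction on $H_1$ and the hypothesis on $g_{H_2}$ give (3.2). ■

LEMMA 3.5. *Let $\eta_j=(3/4)^j(C+1)$ for $j\ge0$. For each function $f_{H,q}$, and for $g_H$ when $H$ is minor, $Y$ can be partitioned into at most $|\Pi|\,9^j|H|^{11}$ intervals on which the function has oscillation at most $\eta_j|H|$.*

*Proof.* Let $K_j(H)$ be the largest number of intervals that one of these functions needs. We use induction on $|H|$ and then on $j$. Clearly $K_0(H)=1$.

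Let $j\ge1$, let $f$ be one of the functions, and put $d=\eta_{j-1}|H|$. Take the common refinement of $\Pi$, the partition for $f$ with index $j-1$, and the partitions for $g_{H'}$ with index $j+2$, where $H'$ ranges over the minor proper descendants of $H$.

On each resulting interval $I$, the oscillation of $f$ is at most $d$. Also, (3.2) holds on $I$ with error $\eta_{j+2}|H|\le d/2$. This is true for $f=g_H$ as well, since a minimum of functions satisfying (3.2) also satisfies it.

Let $f_0$ be the minimum of $f$ on $I$. Consider the first and last points of $I$ at which $f>f_0+3d/4$, if there are any. Between them, (3.2) gives $f>f_0+d/4$. Outside them, $f\le f_0+3d/4$. So $I$ splits into at most three intervals of oscillation at most $3d/4$, and

$$K_j(H)\le3\Big(|\Pi|+K_{j-1}(H)+\sum_{H'}K_{j+2}(H')\Big).\tag{3.3}$$

Group the nodes $H'$ by the number $i\ge1$ of minor nodes on the path from $H'$ up to $H$, counting $H'$ but not $H$. The nodes of one group have disjoint links, and each has size at most $2^{-i}|H|$. Hence

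$$\sum_{H'}(|H'|/|H|)^{11}\le\sum_{i\ge1}2^{-10i}=1/1023.$$

The right side of (3.3) is therefore at most $|\Pi|\,9^j|H|^{11}\big(\frac13+\frac13+\frac{243}{1023}\big)$, which proves the bound. ■

Choose the least $j$ with $\eta_j|H|<1$. Then $9^j$ is polynomial in $nC$. Since $f_{H,q}$ is integer-valued, it is constant on each of polynomially many intervals. This bounds the tables and completes the proof of Theorem 3.2.

## 4 Series-Parallel Graphs

We now construct short lists that some nearly optimal solution respects.

**4.1 Default poles.** We define the *principal cuts* of a node $N$ recursively. A leaf has its link as its only principal cut. At a parallel node, take the union of principal cuts of both children. At a series node, take a principal cut of either child.

A principal cut divides the vertices of $N$ into an $a$-side and a $b$-side. By induction, every link set that separates the poles within $N$ contains a principal cut. Let $\nu_N$ be the least capacity of a cut separating the poles in the graph formed by the links outside $N$. The poles are then $\tau$-connected in $G$ exactly when every principal cut has capacity at least $\tau-\nu_N$.

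The next lemma also holds when some links have infinite capacity at no cost.

LEMMA 4.1. *Given a node $N$, a vertex $s$ of $N$ and a budget $\theta$, we can compute, in time polynomial in the input size and $\theta$, a* default pole *of $N$ and a vector $x'$ on $N$ of cost at most $\theta$ with the following property. Suppose $x$ spends at most $\theta$ on $N$, and under $x$ the vertex $s$ is $\tau$-connected to a vertex not interior to $N$. Then under $x+x'$, the vertex $s$ is $\tau$-connected to the default pole.*

*Proof.* Let $a,b$ be the poles. Let $\alpha_a(x)$ be the least capacity of a principal cut separating $s$ from $a$, or $\infty$ if there is none. Define $\alpha_b(x)$ similarly.

Each of these is given by a formula in $\min$ and $+$ that uses every link at most once. To obtain it for $\alpha_a$, follow the tree path from $N$ to a link at $s$. Whenever the path enters the left child of a series node, forbid cuts in the right child. Forbid the final link if $s$ is its $a$-pole. Dynamic programming over the formula, as in [16], computes the maxima $\alpha_a^*,\alpha_b^*$ under budget $\theta$.

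By symmetry, assume $\alpha_a^*\ge\alpha_b^*$. Choose $a$ as the default, and let $x'$ attain $\alpha_a^*$. By Lemma 3.1, $\max\{\alpha_a(x),\alpha_b(x)\}+\nu_N\ge\tau$. Hence $\alpha_a(x+x')+\nu_N\ge\tau$.

Let $X$ be a cut of $G$ separating $s$ from $a$. If $s$ is not joined to $b$ in $N-X$, then deleting $X$ separates $s$ from every vertex not interior to $N$, so $X$ has capacity at least $\tau$. Otherwise $X$ separates the poles and contains a principal cut with $s$ on its $b$-side. Its capacity under $x+x'$ is then at least $\alpha_a(x+x')+\nu_N\ge\tau$. ■

**4.2 The lists.** We use a standard balanced hierarchy on the decomposition tree (compare [8]). A *cluster* is either a node $N$, or a pair $(N,N')$ in which $N'$ is a proper descendant of $N$. The pair consists of the links and tree nodes of $N$ that are not in $N'$. In both cases $N$ is the *top* of the cluster. The *side nodes* of $(N,N')$ are the siblings of the nodes on the path from $N'$ up to, but excluding, $N$.

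Start with the root and split recursively.

- Split a nonleaf node $N$ into $(N,N')$ and $N'$, where $|N|/3\le|N'|\le2|N|/3$.
- Split a pair into one side node and the at most two pairs above and below it. Choose the side node so that each of these pairs has at most half of the links.

Sizes fall by a constant factor every two steps, so the hierarchy has $h=O(\log n)$ layers. Clusters in one layer have disjoint links and disjoint tree nodes.

A *rule* for a cluster assigns a letter, $a$ or $b$, to every vertex belonging to it. For a given budget $\theta$, we use the two constant rules and the following *default rules*.

- For a node $N$, use the default pole of Lemma 4.1.
- For a pair $(N,N')$, the first default rule uses the default pole of $N$ after all links of $N'$ are given infinite capacity at no cost.
- For a pair $(N,N')$, the second default rule looks at the side node $N''$ to which the vertex belongs. If $N''$ is the left or right child of a series node, the letter is $a$ or $b$, respectively. If it is a child of a parallel node, use the default pole of $N''$.

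Let $\Theta=\{0,1,2,4,\dots\}$, ending at the first value that is at least $C$. Put $W=\lceil8h/\epsilon\rceil$.

A *description* chooses $\theta\in\Theta$ and walks down the hierarchy from the root. At each cluster it reaches, it either splits the cluster or chooses a rule for it. It may split at most $W+h$ clusters. A description gives every vertex a letter. It defines a pole map at any node $H$ by sending each crossing pair to $a_H$ or $b_H$, according to the letter of its inner end.

Let $\Phi_H$ consist of all these maps. A description reaches at most $3(W+h)+1$ clusters and has at most five options at each. Hence

$$|\Phi_H|\le|\Theta|\cdot5^{3(W+h)+1}=|\Theta|\cdot n^{O(1/\epsilon)}.$$

LEMMA 4.2. *Some feasible solution of cost at most $(1+\epsilon)\mathrm{OPT}$ respects these lists.*

*Proof.* Let $x^*$ be optimal. A cluster is *$\theta$-heavy* if $x^*$ spends more than $\theta$ on it. The *$\theta$-weight* of a node is the number of $\theta$-heavy clusters that have it as their top.

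*Buying extra capacity.* For each $\theta\in\Theta$, repeatedly choose a lowest node whose remaining subtree has $\theta$-weight at least $W$. Call it a *$\theta$-mark*, and remove its subtree from further consideration for this $\theta$. The number of $\theta$-marks is at most $1/W$ times the number of $\theta$-heavy clusters. Every connected set of nodes without a $\theta$-mark has $\theta$-weight less than $W$.

Put $\theta^+=\max\{1,2\theta\}$. For each $\theta$-mark, choose a vector of cost at most $2\theta^+$ that, when added to $x^*$, maximizes the minimum cut in $G$ between the poles of the mark. Let $x$ be $x^*$ plus all these vectors.

If $x^*$ spends $c$ on a cluster, then $\sum_{\theta<c}2\theta^+\le8c$. Each link lies in at most $h$ clusters. So the added cost is at most $8h\cdot\mathrm{OPT}/W\le\epsilon\,\mathrm{OPT}$.

*Fixing a node.* Fix a node $H$ with poles $a,b$. Let $\tau$ be one more than the minimum cut between $a$ and $b$ under $x$. For a crossing pair with $D_k<\tau$, both poles are valid under $x$.

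Call the inner end of a crossing pair with $D_k\ge\tau$ a *high* vertex. Let $A$ and $B$ be the sets of vertices that are $\tau$-connected to $a$ and to $b$ under $x^*$. These sets are disjoint. By Lemma 3.1, each high vertex lies in one of them, and the corresponding pole is valid for its pair.

A rule is *correct* if it gives the letter $a$ to the high vertices of its cluster that lie in $A$, and $b$ to those in $B$. It suffices to find a description all of whose rules are correct.

Declare $H$ *live*. Recursively, declare a child $N$ of a live node live if $a_N\in A$ and $b_N\in B$. Let $\theta\in\Theta$ be least such that no live node is a $\theta$-mark. Such a value exists because the last value of $\Theta$ has no marks. Fewer than $W$ of the $\theta$-heavy clusters have a live top. We claim that

$$\text{adding a vector of cost at most }2\theta\text{ to }x^*\text{ cannot make }a\text{ and }b\ \tau\text{-connected.}\tag{4.1}$$

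This is clear for $\theta=0$. Otherwise $\theta=\theta_0^+$, where some live node is a $\theta_0$-mark. A vector violating (4.1) would $\tau$-connect the poles of that mark. The vector chosen for the mark would then do so too. Hence $a$ and $b$ would be $\tau$-connected under $x$, a contradiction.

*Finding correct rules.* Consider a cluster whose top $N$ lies in the subtree of $H$. There are four cases in which it has a correct rule.

(a) *$N$ is not live.* Let $N_0$ be the highest node on the path from $H$ to $N$ that is not live. Its parent is a live series node. Say $N_0$ is the left child, so that its poles are a vertex of $A$ and a vertex outside $B$. By Lemma 3.1, no high vertex belonging to $N_0$ lies in $B$. So a constant rule is correct. The right child is symmetric.

(b) *The cluster is a live leaf.* Each of its two vertices is its own default pole, so the default rule is correct.

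(c) *The cluster is a live node and is not $\theta$-heavy.* Suppose a high vertex $s\in A$ has default pole $b_N$. By Lemma 4.1, an extra cost of $\theta$ makes $s$ $\tau$-connected to $b_N\in B$. This contradicts (4.1). The case $s\in B$ is symmetric, so the default rule is correct.

(d) *The cluster is a pair $(N,N')$ with $N$ live, and is not $\theta$-heavy.* We show that one of its two default rules is correct. Evaluate $\nu_N$ under $x^*$.

Suppose the first rule errs, say by giving the letter $b$ to a high vertex $s\in A$. Apply Lemma 4.1 with the links of $N'$ infinite and their budgets ignored. It gives a vector $x'$ on $N$, of cost at most $\theta$, such that $s$ is $\tau$-connected to both poles of $N$ in the modified network under $x^*+x'$. Thus, under $x^*+x'$, every principal cut of $N$ that avoids $N'$ has capacity at least $\tau-\nu_N$. An error at a vertex of $B$ gives the same conclusion.

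Suppose the second rule errs, again say at a high vertex $s\in A$, which belongs to the side node $N''$. If the parent of $N''$ is a series node, put $v=s$ and $x''=0$. Otherwise put $v=b_{N''}$, and take $x''$ from Lemma 4.1 applied to $N''$. In both cases $v$ is $\tau$-connected to $a_N$ under $x^*+x''$. Also, $v$ lies on the $b$-side of every principal cut of $N$ that meets $N'$. Thus, under $x^*+x''$, every such cut has capacity at least $\tau-\nu_N$.

If both rules err, then $x^*+x'+x''$ makes the poles of $N$ $\tau$-connected. This contradicts (4.1).

*The description.* Walk down the hierarchy with budget $\theta$. Give any rule to a cluster that has no link in $H$. Give a correct rule to a cluster covered by (a)–(d). Split every other cluster.

A cluster that we split is of one of two kinds. It may be $\theta$-heavy with a live top, and there are fewer than $W$ of these. Otherwise it has a link in $H$ and its top is a proper ancestor of $H$. It then contains the tree node $H$, so there is at most one such cluster per layer. We split at most $W+h$ clusters, as required. ■

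THEOREM 4.3. *Capacitated network design has a PTAS on series-parallel multigraphs. Its running time is $n^{O(1/\epsilon)}$ times a polynomial in the input size.*

*Proof.* Round the costs, construct the lists, and apply Theorem 3.2. By Lemma 4.2 the ratio is at most $(1+\epsilon)^2$. Rescale $\epsilon$. ■

**4.3 No fully polynomial scheme.** The following reduction adapts the reduction from Clique to the partially ordered knapsack problem [13].

THEOREM 4.4. *Capacitated network design is strongly NP-hard, even when the underlying simple graph consists of internally disjoint paths of length at most 3 between two vertices. Hence it has no FPTAS on series-parallel multigraphs unless P = NP.*

*Proof.* Let $\Gamma$ be a graph with $n_0$ vertices, $m_0$ edges and no isolated vertex. We ask whether it has a clique of size $k$, where $2\le k\le n_0$.

Between two vertices $a,b$, create a path $a,v,b$ for each vertex $v$ of $\Gamma$, and a path $a,e,b$ for each edge $e$. For each incidence $v\in e$, create a path $a,e_v,v_e,b$.

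Every link has a *large* edge of capacity $Q=n_0+1$ and cost $T=m_0+1$, except that the large edge on each link $ae$ costs $T+1$. Each link $vb$ also has a free edge of capacity 1. Demand $Q$ between $v$ and $v_e$, and between $e$ and $e_v$. Demand $n_0-k$ between $a$ and $b$. The budget is

$$(n_0+5m_0)T+m_0-\binom k2 .$$

A demand of $Q$ is met exactly when large edges connect its ends. Every internal vertex has such a demand to another path, so every path misses at most one large edge. Within the budget, every path misses exactly one. The large edges then form two components, one containing $a$ and one containing $b$.

The budget forces at least $\binom k2$ of the vertices $e$ into the component of $b$. If $e$ is there, then for each $v\in e$ so are $e_v$, $v_e$ and $v$, in turn. The demand between $a$ and $b$ forces at least $n_0-k$ of the vertices $v$ into the component of $a$. So at most $k$ vertices of $\Gamma$ span at least $\binom k2$ edges, and they form a $k$-clique.

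Conversely, given a $k$-clique, attach its vertices, its edges and their copies to $b$, and attach everything else to $a$. Together with the free edges, this meets all demands within the budget. All numbers in the construction are polynomially bounded. ■

## 5 Outerplanar Graphs

For some instances there are short lists that every feasible solution respects. Theorem 3.2 then solves the rounded instance exactly.

THEOREM 5.1. *Capacitated network design has an FPTAS on outerplanar multigraphs.*

*Proof.* Add links of capacity zero to make the graph maximal outerplanar. Number the vertices $1,\dots,n$ around the outer cycle. For a link $ij$ with $j>i+1$, the subgraph on $\{i,\dots,j\}$ is the parallel composition of that link with the series composition of the subgraphs on $\{i,\dots,l\}$ and $\{l,\dots,j\}$, for some $l$. Starting from the link joining $1$ and $n$, this gives a decomposition tree.

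By induction, the $a$-side of any principal cut of a node consists of the vertices of that node numbered up to some threshold. Let $\Phi_H$ contain, for each of the $n$ thresholds, the map that sends a crossing pair to $a_H$ exactly when its inner end is at most the threshold.

Take a feasible solution. Some minimum cut between the poles of $H$ restricts to a principal cut of $H$. Send each crossing pair $k$ to the pole on the same side as its inner end. This map is in $\Phi_H$.

If $D_k$ is at most the capacity of the cut, both poles are valid for $k$. Otherwise the cut cannot separate the inner end from the pole supplied by Lemma 3.1, so the chosen pole is valid. Thus every feasible solution respects the lists, and Theorem 3.2 applies with $M=n$. ■

COROLLARY 5.2. *Suppose $G$ is series-parallel, and we are given $d$ vertices that together meet every demand pair. Then a $(1+\epsilon)$-approximate solution can be found in time $2^{O(d)}$ times a polynomial in the input size and $1/\epsilon$.*

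*Proof.* Call the $d$ vertices *hubs*, and fix a hub in each pair. Let $\Phi_H$ contain the $2^d$ maps that choose a pole for each hub and send every crossing pair to the pole of its hub. In a feasible solution, the hub of a crossing pair $k$ is $D_k$-connected to some pole. It is therefore $D_k$-connected to whichever pole has the larger minimum cut from it. So one of the listed maps is valid, and Theorem 3.2 applies. ■

Suppose the demands have the form $D_{ij}=\min\{\rho_i,\rho_j\}$, which includes uniform demands. By transitivity, it suffices to keep the pairs that contain one fixed vertex of largest $\rho_i$. Corollary 5.2 with $d=1$ therefore gives an FPTAS for these demands on series-parallel multigraphs.
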